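# Lower Bounds for Integral Formulations over the Constrained Assignment Polytope

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $Q^{n,r}$ be the convex hull of the $n\times n$ permutation matrices that satisfy

$$\sum_{i=1}^n\sum_{j=1}^n c_{ij}x_{ij}=r,\tag{1}$$

where every $c_{ij}$ is 0 or 1. A *formulation* of a 0-1 polytope $P$ over $Q^{n,r}$ is an affine map from a face of $Q^{n,r}$ onto $P$. It is *integral* if it sends vertices to vertices. This holds whenever the map has integer coefficients.

We prove, with no complexity assumption, that every integral formulation of the asymmetric traveling salesman polytope on $m$ cities has $n\ge 2^{\Omega(\sqrt m)}$. The same holds for the three-index assignment polytope and for the constrained assignment polytope of Aboudi and Nemhauser. If one of these polytopes is combinatorially equivalent to a face of $Q^{n,r}$, then $r\ge 2^{\Omega(m)}$, however large $n$ is.

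Both results come from a rank inequality satisfied by every face. They extend to nonbipartite graphs and to several side equations.

# Chapter 1. Introduction

The assignment problem with the side equation (1) is the weighted form of bipartite exact matching. Papadimitriou and Yannakakis [19] conjectured that exact matching is NP-complete. It has a randomized polynomial algorithm [16], which also handles costs written in unary [5]. The recent preprints [6, 11] address deterministic algorithms for feasibility. For costs written in binary, we know of neither a polynomial algorithm nor a proof of NP-hardness.

Alfakih, Yi and Murty [2] studied the problem through its polytope. They reduced it to the *partitioned case* $Q^{n,r_1}_{n_1,n_2}$, where the side equation prescribes $r_1$ ones in an $n_1\times n_2$ block, and found two classes of facets. Wang [22] found a third class and showed that the description was still incomplete. Since then, Jia, Svensson and Yuan [13] have proved that the exact matching polytope has exponential extension complexity. Nägele, Nöbel and Zenklusen [17] have shown that its parity version needs large and varied facet coefficients.

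These results show that $Q^{n,r}$ is complicated. We ask whether it is complicated enough to express the polytopes of NP-hard problems. Wang's thesis suggests a test case. It discusses two other constrained assignment problems and shows that one of them, Leclerc's, is a special case of (1). The other, due to Aboudi and Nemhauser [1], has the side equations

$$x_{2l-1,2l-1}=x_{2l,2l}\qquad\text{for } l=1,\dots,m.\tag{2}$$

Can this problem also be written with one 0-1 side equation, using polynomially many auxiliary rows and columns and arbitrary penalty costs? For integral formulations, the answer is no.

We work in a more general setting. Let $G=(V,E)$ be a simple graph, and identify each perfect matching with its incidence vector. Consider side equations

$$c^j\cdot x=r^j\qquad\text{for } j=1,\dots,s,\tag{3}$$

with nonnegative integer data. Define:

$Q$ = convex hull of the perfect matchings of $G$ that satisfy (3).

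$N=(r^1+1)\cdots(r^s+1)$.

For $Q^{n,r}$ we have $|E|=n^2$ and $N=r+1\le n+1$. Throughout, $P_m$ is any one of the following polytopes:

* $\mathrm{AN}_m$, the convex hull of the permutation matrices of order $2m$ that satisfy (2).
* $\mathrm{AX}_m$, the axial three-index assignment polytope of order $m$.
* $\mathrm{ATSP}_m$, the asymmetric traveling salesman polytope on $m$ cities.

A *formulation* of a 0-1 polytope $P$ over $Q$ consists of a face $F$ of $Q$ and an affine map $\pi$ with $\pi(F)=P$. A face can be enforced by a large penalty cost, so a formulation turns every linear program over $P$ into one over $Q$. The formulation is *integral* if every vertex of $F$ is mapped to a vertex of $P$. In other words, every unpenalized matching encodes a solution of the original problem.

Logarithms are to base 2, and $\gamma$ denotes a sufficiently small positive absolute constant.

**THEOREM 1.0.1.** *For all sufficiently large $m$, every integral formulation of $P_m$ over $Q$ satisfies*

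$$\log(N+1)\cdot\log(|E|+1)\ \ge\ \gamma m.$$

*In particular, an integral formulation over $Q^{n,r}$ or $Q^{n,r_1}_{n_1,n_2}$ requires $n\ge2^{\Omega(\sqrt m)}$.*

Consequently, an integral formulation of $P_m$ by an assignment problem of polynomial order needs $\Omega(m/\log^2m)$ side equations with 0-1 coefficients. For $\mathrm{AN}_m$ we show that $O(m/\log m)$ such equations suffice.

The second theorem bounds $N$ independently of the size of $G$. Call a formulation *$\rho$-sparse* if each coordinate of $\pi$ involves at most $\rho$ variables. It need not be integral.

**THEOREM 1.0.2.**

*(a) If $P_m$ has a $\rho$-sparse formulation over $Q$, where $\rho\ge1$, then*

$$\log N\ge\left\lfloor\frac{\gamma m}{\rho^2\log^3(2\rho)}\right\rfloor .$$

*(b) If a face of $Q$ is combinatorially equivalent to $P_m$, then $\log N\ge\lfloor\gamma m\rfloor$.*

For $\mathrm{AN}_m$, part (b) is optimal up to the value of $\gamma$. So is part (a) when $\rho$ is fixed.

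## 1.1. Other Lower Bounds for Formulations

Yannakakis [23], Fiorini et al. [7] and Rothvoß [20] proved lower bounds for linear programs that express the traveling salesman polytope. Such bounds do not exclude small formulations over $Q^{n,r}$, because $Q^{n,r}$ itself needs exponentially large linear programs [13].

Without a side equation one can argue with rectangle coverings, as in [7, 23], since Edmonds' description gives the perfect matching polytope a small covering. No complete description of $Q^{n,r}$ is known. Our proof therefore uses no facets. It works with the Pfaffian generating function of the matchings, as do the algorithms in [5, 16].

Several ingredients come from algebraic complexity:

* Ranks of coefficient matrices were used by Nisan and Wigderson [18], and unbalanced partitions of the variables by Limaye, Srinivasan and Tavenas [15].
* Hrubeš and Joglekar [12] studied determinants in which each variable occurs few times.
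* Codes serve as hard instances in [14].
* Lemma 5.1.1 is a generalized Wronskian argument, closely related to the cone-closed bases of [8].

# Chapter 2. Preliminaries

This chapter collects the standard facts that we need. We write $\binom{a}{\le k}=\sum_{i\le k}\binom ai$. This sum is at most $(ea/k)^k$ when $1\le k\le a$. For $\xi\in\mathbb R^E$ and $M\subseteq E$, put $\xi^M=\prod_{e\in M}\xi_e$.

## 2.1. Polyhedral Theory

Every nonempty face $F$ of a polytope is the set of minimizers of a linear function. We denote its vertex set by $\operatorname{vert}F$.

Let $\pi(F)=P$, and let $P'$ be a nonempty face of $P$. Then $F\cap\pi^{-1}(P')$ is a face of $F$, and it is mapped onto $P'$. In particular, every vertex of $P$ is the image of a vertex of $F$.

Thus a formulation of $P$ gives a formulation of each face of $P$, and of each coordinate projection of such a face. Integrality and $\rho$-sparsity are preserved.

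If a two-dimensional 0-1 polytope has four vertices, then it is a parallelogram. Indeed, some projection onto two coordinates is injective on its affine hull, and the image must be the unit square.

The stable set polytope of a graph $H$ is denoted by $\mathrm{STAB}(H)$.

## 2.2. Pfaffians

Order the vertices of $G$, whose number we may assume to be even. For $\kappa\in\mathbb R^E$, let $K(\kappa)$ be the skew-symmetric matrix with entry $\kappa_{uv}$ in position $(u,v)$ for each edge $uv$ with $u<v$, and with zeros at the nonedges. Then

$$\operatorname{Pf}K(\kappa)=\sum_M\operatorname{sgn}(M)\,\kappa^M,\tag{4}$$

where $M$ ranges over the perfect matchings and $\operatorname{sgn}(M)=\pm1$.

Let $K$ be skew-symmetric of even order. Then $(\operatorname{Pf}K)^2=\det K$. Let $W$ be a final segment of the indices, of even size, and suppose that the complementary principal submatrix $K[\overline W]$ is nonsingular. Its Schur complement $\Sigma(K)$ is a skew-symmetric matrix indexed by $W$. For every skew-symmetric $D$ supported on $W\times W$,

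$$\operatorname{Pf}(K+D)=\operatorname{Pf}K[\overline W]\cdot\operatorname{Pf}\bigl(\Sigma(K)+D[W]\bigr).\tag{5}$$

If $K$ is also nonsingular, then $\Sigma(K)=(K^{-1}[W])^{-1}$.

Finally, for skew-symmetric matrices $A$ and $B$ indexed by $W$,

$$\operatorname{Pf}(A+B)=\sum_{R\subseteq W,\ |R|\text{ even}}\varepsilon_R\,\operatorname{Pf}A[R]\,\operatorname{Pf}B[W\setminus R],\tag{6}$$

where the sign $\varepsilon_R$ depends only on $R$ [21].

## 2.3. Codes

**THEOREM 2.3.1 (Gallager [9]).** *There is a constant $\delta>0$ with the following property. For every sufficiently large multiple $d$ of 6, some binary linear code of length $d$ is defined by $d/2$ parity checks, each on six bits, and has minimum distance at least $\delta d$.*

Such a code has at least $2^{d/2}$ words.

# Chapter 3. The Polytopes $P_m$

We first show that $P_m$ has every set partitioning polytope of size $O(m)$ as a face. The constructions are variants of classical reductions [10], and [4] contains a related universality theorem. We give the proof because we need a linear bound on the size.

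Consider a feasible system

$$\sum_{u\in C}z_u=1\quad(C\in\mathcal C),\qquad z_u\in\{0,1\},\tag{7}$$

in which every variable occurs. Its *size* is $\sigma=\sum_{C\in\mathcal C}|C|$.

**LEMMA 3.0.1.** *If $m\ge8\sigma$, then a coordinate projection maps some face of $P_m$ isomorphically onto the convex hull of the solutions of (7).*

**Proof:** In each case we list the allowed variables and obtain a face by setting the others to zero. Its vertices will correspond bijectively to the solutions $z$ of (7). Each allowed variable will equal $1$, $z_u$ or $1-z_u$, and each $z_u$ will occur among them. This proves the lemma.

*Case 1: $\mathrm{AN}_m$.* Regard a permutation as a cover of a digraph by cycles. The equations (2) pair the nodes, and require paired nodes to use both of their loops or neither.

For each variable $u$, take a directed cycle through nodes $u'$, $u''$ and $(u,C)$ for $C\ni u$. Allow a loop at each of these nodes. Put $z_u=1$ if the cycle is used, and $z_u=0$ if the loops are used.

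For each $C$, take nodes $C'$, $C''$ and $(C,u)$ for $u\in C$. Allow the arcs $C'\to C''\to(C,u)\to C'$ and the loops at the nodes $(C,u)$. A cycle cover omits exactly one of these loops.

Pair $u'$ with $u''$, $C'$ with $C''$, and $(u,C)$ with $(C,u)$. The equations (2) now express (7). At most $3\sigma$ pairs have been used. At the remaining nodes, allow only loops.

*Case 2: $\mathrm{AX}_m$.* Regard a triple as a labeled edge of a bipartite multigraph. A solution is a perfect matching that uses each label once. Our labels are the sets $C$ and the pairs $(u,C)$ with $u\in C$.

If $u$ occurs in $h$ equations, take a cycle of length $2h$, which is a double edge when $h=1$. Label one of its perfect matchings with the sets $C\ni u$; this matching represents $z_u=1$. Label the other with the pairs $(u,C)$.

For each $C$, join two new vertices by $|C|$ parallel edges, labeled $(u,C)$ for $u\in C$.

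The label $C$ enforces its equation in (7). The label $(u,C)$ forces the corresponding parallel edge to be used exactly when $z_u=1$. Each of the three index sets has $\sigma+|\mathcal C|\le2\sigma$ elements. Add disjoint forced triples to reach order $m$.

*Case 3: $\mathrm{ATSP}_m$.* Take one node for each $C$. If $u$ occurs in $C_1,\dots,C_h$, take a junction $o_u$ and a row of nodes

$$\ell,\ g_0,\ a_1,\ b_1,\ g_1,\ \dots,\ a_h,\ b_h,\ g_h,\ \ell'.$$

Join consecutive nodes in both directions, but replace the arc $a_i\to b_i$ by $a_i\to C_i\to b_i$. Order the variables cyclically. Add arcs from $o_u$ to $\ell$ and $\ell'$, and from $\ell$ and $\ell'$ to the next junction.

Each $g_i$ has only two neighbors, so a tour passes it either rightwards or leftwards.

* Suppose it passes $g_{i-1}$ rightwards. Then it continues from $a_i$ to $C_i$. It must leave $b_i$ for $g_i$, and hence enter $b_i$ from $C_i$.
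* Suppose it passes $g_{i-1}$ leftwards. Then it enters $a_i$ from $b_i$, and hence passes $g_i$ leftwards.

So each row is traversed in one direction, from its junction to the next. A rightward traversal, which represents $z_u=1$, visits all of $C_1,\dots,C_h$. A leftward traversal visits none of them. Tours therefore correspond to solutions of (7).

There are at most $8\sigma$ nodes. Replace one junction by a directed path to obtain exactly $m$. ■

The lemma applies to $\mathrm{STAB}(H)$ through the system

$$z_u+z_v+z_{uv}=1\quad(uv\in E(H)),\qquad z_v+z'_v=1\quad(v\in V(H)),\tag{8}$$

which has size $3|E(H)|+2|V(H)|$.

The next lemma gives the upper bounds announced in Chapter 1.

**LEMMA 3.0.2.** *A coordinate projection maps a face of some $Q^{n,r_1}_{n_1,n_2}$, with $r_1=2^m-1$ and $n=2^{O(m)}$, isomorphically onto $\mathrm{AN}_m$. Moreover, $\mathrm{AN}_m$ has an integral formulation by an assignment problem of polynomial order with $O(m/\log m)$ side equations having 0-1 coefficients.*

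**Proof:** By the uniqueness of binary expansions, a permutation matrix satisfies (2) if and only if

$$\sum_{l=1}^m2^{l-1}\Bigl(x_{2l-1,2l-1}+\sum_{j\ne2l}x_{2l,j}\Bigr)=2^m-1.$$

Let $c_e$ be the coefficient of the edge $e$ in this equation. Replace $e$ by a path $v_0v_1\cdots v_{4c_e+3}$ that starts at its row vertex. Perfect matchings are preserved, and the odd-numbered edges of the path are used exactly when $e$ was used.

Let $I_1$ consist of the vertices $v_{4i}$, and $J_1$ of the vertices $v_{4i+1}$, for all $e$ and $1\le i\le c_e$. The equation now says that exactly $2^m-1$ matching edges lie in $I_1\times J_1$. Setting the variables of the nonedges to zero gives the required face.

For the second assertion, divide the equations (2) into groups of at most $\lceil\log m\rceil$. Aggregate each group separately, and subdivide the edges in the same way. ■

# Chapter 4. A Rank Inequality for the Faces of $Q$

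In this chapter we prove a restriction that holds on every face of $Q$. It rests on the following property of Pfaffians.

**LEMMA 4.0.1.** *Let $K$, $U_1,\dots,U_a$ and $D_1,\dots,D_b$ be real skew-symmetric matrices of the same even order. Suppose that every $U_i$ has rank at most $2k$, and that every $D_j$ is supported on $W\times W$, where $|W|$ is even. Then the $a\times b$ matrix with entries $\operatorname{Pf}(K+U_i+D_j)$ has rank at most $\binom{|W|}{\le2k}$.*

**Proof:** Reordering the indices changes all entries by a common sign, so assume that $W$ is a final segment. An upper bound on rank is preserved under limits. We may therefore perturb $K$ so that $K$, all the matrices $K+U_i$, and their principal submatrices on $\overline W$ are nonsingular.

Put $\Delta_i=\Sigma(K+U_i)-\Sigma(K)$. For nonsingular matrices, $A^{-1}-B^{-1}$ has the same rank as $A-B$. Applying this twice to the formula $\Sigma(K)=(K^{-1}[W])^{-1}$ gives $\operatorname{rank}\Delta_i\le2k$. Hence $\operatorname{Pf}\Delta_i[R]=0$ when $|R|>2k$.

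By (5) and (6), the $(i,j)$ entry equals

$$\sum_{\substack{R\subseteq W\\ |R|\le2k,\ |R|\text{ even}}}\Bigl(\varepsilon_R\operatorname{Pf}(K+U_i)[\overline W]\ \operatorname{Pf}\Delta_i[R]\Bigr)\cdot\operatorname{Pf}\bigl(\Sigma(K)+D_j[W]\bigr)[W\setminus R].$$

Each summand is a function of $i$ times a function of $j$. ■

Let $F$ be a nonempty face of $Q$, let $Y\subseteq E$, and let $\xi\in\mathbb R^E$. To a polynomial $p$ on $\mathbb R^E$ we associate the vector $v_p$, indexed by the subsets $T$ of $Y$, with entries

$$v_p(T)=\sum_{\substack{M\in\operatorname{vert}F\\ M\cap Y=T}}\operatorname{sgn}(M)\,\xi^M\,p(M).\tag{9}$$

**THEOREM 4.0.2.** *Let $y\ge k\ge1$ be integers with $|Y|\le y$. The vectors $v_p$ with $\deg p\le k$ span a space of dimension at most*

$$N\binom{3y}{\le2k}\ \le\ N\left(\frac{5y}{k}\right)^{2k}.$$

The bound does not depend on the size of $G$, or on the linear function that defines $F$.

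**Proof:** On 0-1 vectors, a polynomial of degree at most $k$ is a linear combination of the monomials $x^S$ with $|S|\le k$.

For a family $\mathcal M$ of perfect matchings and $\kappa\in\mathbb R^E$, define a matrix $H(\mathcal M,\kappa)$. Its rows are the sets $S\subseteq E$ with $|S|\le k$, its columns are the sets $T\subseteq Y$, and its entries are

$$\sum_{\substack{M\in\mathcal M\\ M\supseteq S,\ M\cap Y=T}}\operatorname{sgn}(M)\,\kappa^M .$$

We must bound the rank of $H(\operatorname{vert}F,\xi)$.

*Step 1: All perfect matchings.* Let $\mathcal M_0$ be the family of all perfect matchings of $G$. Choose a set $W\subseteq V$ of even size at most $2y$ that contains the ends of all edges of $Y$.

For $Z\subseteq E\setminus Y$ and $Z'\subseteq Y$, formula (4) gives

$$\sum_{\substack{M\in\mathcal M_0\\ M\cap(Z\cup Z')=\emptyset}}\operatorname{sgn}(M)\,\kappa^M=\operatorname{Pf}\bigl(K(\kappa)+U_Z+D_{Z'}\bigr).$$

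Here $U_Z$ and $D_{Z'}$ cancel the entries of the edges in $Z$ and $Z'$, respectively. The matrix $U_Z$ has rank at most $2|Z|$, and $D_{Z'}$ is supported on $W\times W$.

Fix $j\le k$. By Lemma 4.0.1, these sums for $|Z|\le j$ form a matrix of rank at most $\binom{2y}{\le2j}$. Now apply inclusion–exclusion to its rows and to its columns. It follows that the rows of $H(\mathcal M_0,\kappa)$ with $S\cap Y=\emptyset$ and $|S|\le j$ span a space of dimension at most $\binom{2y}{\le2j}$.

A general row $S$ is obtained from row $S\setminus Y$ by setting to zero the entries with $T\not\supseteq S\cap Y$. For fixed $S\cap Y$, this is a fixed linear map. Therefore

$$\operatorname{rank}H(\mathcal M_0,\kappa)\le\sum_{i=0}^k\binom yi\binom{2y}{\le2(k-i)}\le\binom{3y}{\le2k}.\tag{10}$$

*Step 2: The side equations.* Replace each $\kappa_e$ by $\kappa_e\prod_j\zeta_j^{c^j_e}$. Then $H(\mathcal M_0,\cdot)$ becomes a matrix polynomial in $\zeta_1,\dots,\zeta_s$, all of whose values satisfy (10). Its coefficient of $\prod_j\zeta_j^{r^j}$ is $H(\operatorname{vert}Q,\kappa)$.

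The coefficient of $\zeta^r$ in a univariate polynomial $g$ is

$$\lim_{\epsilon\to0}\ \frac1{r!\,\epsilon^r}\sum_{i=0}^r(-1)^{r-i}\binom ri g(i\epsilon).$$

Apply this difference formula in all the variables $\zeta_j$, with a common $\epsilon$. It expresses $H(\operatorname{vert}Q,\kappa)$ as a limit of linear combinations of $N$ matrices that satisfy (10). Hence, for every $\kappa$,

$$\operatorname{rank}H(\operatorname{vert}Q,\kappa)\le N\binom{3y}{\le2k}.$$

*Step 3: The face.* Let $F$ be the set where $w\cdot x$ attains its minimum $\tau$ over $Q$. For $t>0$, put $\kappa_e(t)=\xi_et^{w_e}$. Then

$$H(\operatorname{vert}F,\xi)=\lim_{t\to0^+}t^{-\tau}H(\operatorname{vert}Q,\kappa(t)),$$

so the same rank bound holds. The last inequality of the theorem follows from $3e/2<5$. ■

Take $y=14k$. The vectors (9) then have up to $16384^k$ coordinates, but they span at most $N\cdot4900^k$ dimensions. The next chapter exploits this gap.

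# Chapter 5. New Lower Bounds for Formulations over $Q$

## 5.1. Integral Formulations

The map in an integral formulation may involve every edge of $G$, so it does not single out a small set $Y$. The following lemma supplies one. For $S\subseteq E$, write $\partial^S=\prod_{e\in S}\partial/\partial x_e$.

**LEMMA 5.1.1.** *Let $f=(f_a)_{a\in A}$ be a vector of linearly independent multilinear real polynomials in the variables $x_e$, $e\in E$. Suppose that $|A|>\binom{|E|}{\le y-1}$. Then there are a set $Y\subseteq E$ of size $y$ and a point $\xi$ with nonzero coordinates such that the $2^y$ vectors $\partial^Sf(\xi)$, $S\subseteq Y$, are linearly independent.*

**Proof:** We work over the field $\mathbb R(x)$ of rational functions. At $x=0$, the vectors $\partial^Sf$, $S\subseteq E$, form the coefficient matrix of $f$, which has rank $|A|$. Hence they span $\mathbb R(x)^A$.

Number the edges, and order the subsets $S$ by $\sum_{e\in S}2^e$. Call $S$ *standard* if $\partial^Sf$ is not in the span of the earlier vectors. There are exactly $|A|$ standard sets.

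Suppose that $S$ is not standard, so that

$$\partial^Sf=\sum_{S'<S}\lambda_{S'}\,\partial^{S'}f$$

with $\lambda_{S'}\in\mathbb R(x)$. Let $e\notin S$. Differentiating and using multilinearity gives

$$\partial^{S\cup\{e\}}f=\sum_{S'<S}\frac{\partial\lambda_{S'}}{\partial x_e}\,\partial^{S'}f+\sum_{S'<S,\ e\notin S'}\lambda_{S'}\,\partial^{S'\cup\{e\}}f.$$

Every set on the right precedes $S\cup\{e\}$. So $S\cup\{e\}$ is not standard either. It follows that every subset of a standard set is standard.

By the hypothesis on $|A|$, some standard set has at least $y$ elements. Hence some standard set $Y$ has exactly $y$ elements. All its subsets are standard, so their vectors are independent over $\mathbb R(x)$. Choose $\xi$, with nonzero coordinates, at which a nonzero maximal minor of these vectors does not vanish. ■

Call a set $A$ of nonzero 0-1 vectors *nearly disjoint* if

$$a\cdot a'\le2^{-14}\,a\cdot a\qquad\text{for all distinct }a,a'\in A.$$

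**LEMMA 5.1.2.** *Let $A_0$ be nearly disjoint, with $|A_0|\le2^{14k}$. For each $a\in A_0$, there is a monomial $p_a$ of degree at most $k$ that equals 1 at $a$ and 0 at the other points of $A_0$.*

**Proof:** Let $O\subseteq A_0\setminus\{a\}$. By averaging over the support of $a$, there is a coordinate $i$ with $a_i=1$ in which at most $2^{-14}|O|$ members of $O$ have a 1.

Start with $O=A_0\setminus\{a\}$. Choose such a coordinate, keep only the members of $O$ that have a 1 there, and repeat. After $k$ steps, no member remains. Let $p_a$ be the product of the chosen coordinates. ■

**THEOREM 5.1.3.** *Let $F$ be a face of $Q$, and let $\pi$ be any affine map such that $A=\pi(\operatorname{vert}F)$ is a nearly disjoint set of 0-1 vectors. Then*

$$|A|\le(|E|+1)^{14\lceil\log(N+1)\rceil}.$$

**Proof:** Put $k=\lceil\log(N+1)\rceil$ and $y=14k$. Suppose that $|A|>(|E|+1)^y$. We construct $2^y$ linearly independent vectors of the form (9) with $|Y|=y$ and $\deg p\le k$.

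*Step 1: The set $Y$.* For $a\in A$, let

$$f_a(x)=\sum_{\substack{M\in\operatorname{vert}F\\ \pi(M)=a}}\operatorname{sgn}(M)\,x^M.$$

These polynomials are nonzero and have no monomial in common, so they are linearly independent. Take $Y$ and $\xi$ from Lemma 5.1.1. Define a matrix $B$, with rows $a\in A$ and columns $T\subseteq Y$, by

$$B(a,T)=\sum_{\substack{M\in\operatorname{vert}F\\ \pi(M)=a,\ M\cap Y=T}}\operatorname{sgn}(M)\,\xi^M.$$

For $S\subseteq Y$ we have

$$\xi^S\,\partial^Sf_a(\xi)=\sum_{S\subseteq T\subseteq Y}B(a,T).$$

Hence $B$ has rank $2^y$.

*Step 2: The polynomials.* Choose an integer vector $\omega$ for which the numbers $\omega\cdot a$, $a\in A$, are distinct. Give row $a$ of $B$ the weight $\omega\cdot a$. Since the weights are distinct, the rows have a unique basis $A_0\subseteq A$ of minimum total weight. It has $2^y$ members.

Take the monomials $p_a$, $a\in A_0$, from Lemma 5.1.2. Let $L$ be the $A_0\times A$ matrix with entries $p_a(a')$. Its columns in $A_0$ form an identity matrix. The polynomials $p_a\circ\pi$ have degree at most $k$ on $\mathbb R^E$.

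*Step 3: Independence.* Write $\omega\cdot\pi(x)=u_0+\sum_eu_ex_e$. For $\theta>0$, put $\xi'_e=\xi_e\theta^{u_e}$. Then

$$(\xi')^M=\theta^{\,\omega\cdot\pi(M)-u_0}\,\xi^M .$$

Form the vectors (9) at the point $\xi'$ for the polynomials $p_a\circ\pi$. They are the rows of the square matrix

$$\theta^{-u_0}\,L\,\operatorname{diag}(\theta^{\,\omega\cdot a})_{a\in A}\,B.$$

By the Cauchy–Binet formula, its determinant is a nonzero multiple of

$$\sum_{A'\subseteq A,\ |A'|=2^y}\det L(\cdot,A')\ \det B(A',\cdot)\ \theta^{\sum_{a\in A'}\omega\cdot a}.$$

Only row bases $A'$ of $B$ contribute. Among them, $A_0$ alone has the smallest exponent, and its coefficient is nonzero. So the determinant is nonzero for small $\theta$.

Theorem 4.0.2 now gives

$$16384^k=2^y\le N\cdot4900^k<2^k\cdot4900^k,$$

a contradiction. ■

It remains to find a large nearly disjoint set in $P_m$. We use distance amplification in the manner of [3].

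**LEMMA 5.1.4.** *For every sufficiently large multiple $d$ of 6, there is a system (7) of size $O(d)$ whose solutions have a nearly disjoint coordinate projection with at least $2^{d/2}$ elements.*

**Proof:** Take the code of Theorem 2.3.1. Fix an integer $h$ with $(1-\delta)^{h/2^{14}}<1/4$. Choose blocks $I_1,\dots,I_d\subseteq\{1,\dots,d\}$ independently, each by drawing $h$ uniform positions with replacement.

Let $Z$ be a set of at least $\delta d$ positions. The probability that more than $2^{-14}d$ blocks miss $Z$ is at most

$$2^d(1-\delta)^{hd/2^{14}}<2^{-d}.$$

By a union bound over $Z$, we can fix the blocks so that any two distinct codewords agree on at most $2^{-14}d$ of them.

For each position $i$, introduce variables with $z_{i,0}+z_{i,1}=1$. For each block, introduce a variable $z_{I,\alpha}$ for every pattern $\alpha\in\{0,1\}^I$, where $I$ is its set of positions. Do the same for each parity check, using only the patterns of even parity. For each block and each check, impose

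$$\sum_\alpha z_{I,\alpha}=1,\qquad z_{i,0}+\sum_{\alpha:\ \alpha_i=1}z_{I,\alpha}=1\quad(i\in I).$$

This system has size $O(d)$, and its solutions correspond to the codewords.

Project onto the variables of the blocks. Each codeword gives a vector with $d$ ones. The vectors of two distinct codewords share at most $2^{-14}d$ ones. ■

**Proof of Theorem 1.0.1:** Choose $d=\Omega(m)$ so that the system of Lemma 5.1.4 has size at most $m/8$. By Lemma 3.0.1, its nearly disjoint set $A$ is a coordinate projection of the vertex set of a face of $P_m$.

By Section 2.1, an integral formulation of $P_m$ gives a face $F$ of $Q$ and an affine map $\pi$ with $\pi(\operatorname{vert}F)=A$. Theorem 5.1.3 yields

$$\frac d2\ \le\ 14\lceil\log(N+1)\rceil\log(|E|+1)\ \le\ 28\log(N+1)\log(|E|+1).$$

For $Q^{n,r}$, both logarithms are $O(\log n)$, so $\log n=\Omega(\sqrt m)$. ■

An assignment problem of order $n$ with $s$ feasible 0-1 side equations has $N\le(n+1)^s$. The theorem therefore gives $s\log^2n=\Omega(m)$, as stated in Chapter 1.

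## 5.2. Sparse Formulations and Faces

Let $\Gamma_b$ be the bipartite graph with vertices $u_1,\dots,u_b$ and $v_J$ for $J\subseteq\{1,\dots,b\}$, in which $v_J$ is adjacent to $u_j$ exactly when $j\notin J$. Let $k\Gamma_b$ be the union of $k\ge1$ disjoint copies, distinguished by superscripts.

**LEMMA 5.2.1.** *If $\mathrm{STAB}(k\Gamma_b)$ has a $\rho$-sparse formulation over $Q$, and $2^{b-1}\ge(5\rho b)^2$, then $N\ge2^k$.*

**Proof:** Let $(F,\pi)$ be the formulation. Let $Y$ be the set of edges that occur in the coordinates of $\pi$ belonging to the vertices $u^l_j$. Then $|Y|\le\rho bk$.

For each tuple $\mathbf J=(J_1,\dots,J_k)$, let $p_{\mathbf J}$ be the product of the coordinates of $\pi$ belonging to $v^1_{J_1},\dots,v^k_{J_k}$. It has degree at most $k$.

Let $\mathcal M_{\mathbf J}$ consist of the vertices $M$ of $F$ such that the coordinate $u^l_j$ of $\pi(M)$ is 1 for $j\in J_l$ and 0 otherwise. Membership in $\mathcal M_{\mathbf J}$ depends only on $M\cap Y$. Hence the matrix

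$$R(\mathbf J,\mathbf J')=\sum_{M\in\mathcal M_{\mathbf J'}}\operatorname{sgn}(M)\,\xi^M\,p_{\mathbf J}(M)$$

is obtained from vectors of the form (9) by adding coordinates. By Theorem 4.0.2, its rank is at most $N(5\rho b)^{2k}$.

Suppose that $j\in J'_l\setminus J_l$ for some $l$. Then $u^l_j$ is adjacent to $v^l_{J_l}$. A point of the stable set polytope with value 1 at the first vertex has value 0 at the second. Thus $R(\mathbf J,\mathbf J')=0$. It follows that $R$ is triangular when the tuples are ordered by $\sum_l|J_l|$.

The vertices $v^l_{J_l}$, together with the vertices $u^l_j$ for $j\in J_l$, form a stable set. It is the image of a vertex of $F$. So every diagonal entry of $R$ is a nonzero polynomial in $\xi$. For a suitable $\xi$, the matrix $R$ is therefore nonsingular, and

$$2^{bk}\le N(5\rho b)^{2k}\le N\,2^{(b-1)k}.\qquad■$$

**Proof of Theorem 1.0.2(a):** Let $b$ be the least positive integer with $2^{b-1}\ge(5\rho b)^2$. Then $b=O(\log(2\rho))$ and $2^b\le100\rho^2b^2$. The system (8) for $k\Gamma_b$ has size

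$$O(kb2^b)=O\bigl(k\rho^2\log^3(2\rho)\bigr).$$

Take $k=\lfloor\gamma m/(\rho^2\log^3(2\rho))\rfloor$. We may assume that $k\ge1$. By Lemma 3.0.1 and Section 2.1, a $\rho$-sparse formulation of $P_m$ gives one of $\mathrm{STAB}(k\Gamma_b)$. Lemma 5.2.1 completes the proof. ■

**Proof of Theorem 1.0.2(b):** Let $q=|V(\Gamma_{14})|+1$. Form $\Gamma'$ by replacing each vertex of $\Gamma_{14}$ by a class of $q$ vertices, and each edge by a complete bipartite graph between the two classes.

Let $H=k\Gamma'$, where $k=\lfloor\gamma m\rfloor$ may be assumed positive. By Lemma 3.0.1, $\mathrm{STAB}(H)$ is isomorphic to a face of $P_m$. It is therefore combinatorially equivalent to a face $F$ of $Q$. Let $\phi(S)$ be the vertex of $F$ that corresponds to the stable set $S$.

*Step 1: The map $\phi$ is affine.* Suppose that $S\cup\{u,v\}$ is stable, where $u$ and $v$ are distinct and not in $S$. The sets $S$, $S\cup\{u\}$, $S\cup\{u,v\}$, $S\cup\{v\}$ are the consecutive vertices of a square face. Their images form a parallelogram by Section 2.1. Induction on $|S|$ gives

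$$\phi(S)=\phi(\emptyset)+\sum_{v\in S}\bigl(\phi(\{v\})-\phi(\emptyset)\bigr).$$

For $e\in E$, let $C_e=\{v:\phi(\{v\})_e\ne\phi(\emptyset)_e\}$. Let $\ell_e(x)$ be $x_e$ if $\phi(\emptyset)_e=0$, and $1-x_e$ otherwise. Then

$$\ell_e(\phi(S))=|S\cap C_e|.\tag{11}$$

The left side is always 0 or 1, so $C_e$ is a clique. Since $H$ is bipartite, $|C_e|\le2$.

*Step 2: A sparse formulation.* For each vertex $v$, we have $\phi(\{v\})\ne\phi(\emptyset)$. Choose an edge $e(v)\in E$ with $v\in C_{e(v)}$. If this clique has a second member, call it the *partner* of $v$. It lies in another class of the same copy of $\Gamma'$.

In one copy of $\Gamma'$, choose one vertex uniformly and independently from each class. The expected number of chosen vertices whose partner is also chosen is at most $(q-1)/q<1$. So there is a choice with no such vertex. Make such a choice in every copy, and let $X$ be the set of chosen vertices. It induces $k\Gamma_{14}$.

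The stable subsets of $X$ are the vertices of a face of $\mathrm{STAB}(H)$. Their images are the vertices of a face $F'$ of $F$. By (11), the map $(\ell_{e(v)})_{v\in X}$ sends $\phi(S)$ to the incidence vector of $S$, for every stable $S\subseteq X$.

This map on $F'$ is a 1-sparse formulation of $\mathrm{STAB}(k\Gamma_{14})$. Since $2^{13}\ge70^2$, Lemma 5.2.1 gives $N\ge2^k$. ■

# Chapter 6. Conclusion

The constrained assignment polytope has no known complete description and no small linear extension. Nevertheless, all its faces satisfy the rank inequality of Theorem 4.0.2. As a result, the traveling salesman, three-index assignment and Aboudi–Nemhauser polytopes have no integral formulations over $Q^{n,r}$ of polynomial order. NP-hardness of the constrained assignment problem with binary costs cannot be proved by such a formulation, whatever penalty costs it uses.

Three questions remain open.

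1. Our results do not cover formulations that are both dense and nonintegral. We do not know whether Theorem 1.0.1 holds for all real affine maps.
2. The least order of an integral formulation of $\mathrm{AN}_m$ over $Q^{n,r}$ lies between $2^{\Omega(\sqrt m)}$ and $2^{O(m)}$. We expect the upper bound to be the correct one. The constant $\gamma$ given by our proofs is very small.
3. We have not shown that optimization over $Q^{n,r}$ with binary costs takes polynomial time.
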